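# Sharp Guarantees for Contrastive Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive continual learner fits each new task with a contrastive loss and protects old tasks with a distillation loss. Wen et al. (2024) bounded the test loss of the final model by the training losses, but the coefficients in their main theorem grow exponentially with the number of tasks $T$. In this work, we prove polynomial bounds and show that they are optimal. Every contrastive training loss enters our bounds with coefficient one. The remainder depends on the distillation losses, and we determine its coefficients up to a universal factor for all task weights, any number $m$ of negative samples, and any embedding dimension $d\ge3$. As a consequence, with uniform weights and distillation coefficient $\lambda$, the worst-case average forgetting of a learner that minimizes its training losses is $\Theta(\min\{1,T\sqrt{\min\{d,T+m\}/\lambda}\})$. No other weights give a smaller order.

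## 1 Introduction

In continual learning, tasks arrive one at a time, and a single model must end up serving all of them. Contrastive continual learning (Cha et al., 2021) trains a representation with two losses. A contrastive loss fits the current task, and a distillation loss keeps the similarities among old samples close to those of the previous model.

Wen et al. (2024) asked how the test loss of the final model is related to these training losses. Their main theorem gives upper and lower bounds in which task $t$ carries a factor $\alpha^{T-t}$, where $\alpha\approx1.76$. The two bounds are exponentially far apart even if the model never changes. This leaves open how much forgetting the framework really permits, and how large the distillation coefficient must be to prevent it.

We answer both questions. Our starting point is that the change in similarities between two consecutive models is a kernel of rank at most $2d$. Distillation controls its mean square over the mixture of old tasks. The rank then limits how much of the change can concentrate inside individual tasks.

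We make three contributions. (1) We prove upper and lower bounds on the test loss with no exponential factor. In the setting of the main theorem of Wen et al., both are strictly stronger on every instance. (2) We construct matching examples. They determine the worst case up to a universal factor for arbitrary weights when the dimension is unrestricted, and for uniform weights in every dimension $d\ge3$. (3) We identify $T^2\min\{d,T+m\}$ as the critical size of the distillation coefficient. The lower bound holds for exact minimizers, even when one model in the class is optimal for all tasks.

## 2 Related Work

**Continual learning.** The closest work is Wen et al. (2024). We use their losses, and we follow their plan of comparing consecutive models and then iterating. We know of no later sharpening of their theorem. Evron et al. (2022) study worst-case forgetting in linear regression. Cai and Diakonikolas (2024) and Levinstein et al. (2025) show the role of strong or increasing weight regularization. Peng et al. (2026) give a finite-sample guarantee for distillation in nonlinear regression, in which old tasks receive exponentially decaying weights. These results concern other losses and do not imply ours.

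**Contrastive learning.** The latent-class sampling model is due to Arora et al. (2019), and the supervised contrastive loss to Khosla et al. (2020). Tang et al. (2025) analyze the feature geometry of contrastive continual learners. Whiteley (2026) proves Lipschitz estimates for the contrastive loss that average over the negatives, and one step of our proof is of this kind. Our rank argument uses the classical comparison of trace and Frobenius norms that underlies the bounds of Welch (1974) and Alon (2009).

**Knowledge distillation.** The distillation loss (Hinton et al., 2015) is well known to equal a Kullback–Leibler (KL) divergence plus the teacher's entropy. Bounding forgetting by the square root of a KL divergence through Pinsker's inequality is also standard (see, e.g., Luo et al., 2026; Mao et al., 2026). Applied directly here, that argument pays for the event that an anchor and all $m$ negatives come from one task. With uniform weights it gives the coefficient $(t-1)^{1+m/2}$ at task $t$. We show that the correct order is $(t-1)\sqrt{\min\{d,t+m\}}$.

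## 3 Problem Setup

There are $T\ge2$ tasks. Task $t$ has a class distribution $\mu_t$, each class $c$ has an input distribution $\mathcal D_c$, and $\mathcal D_t$ denotes the resulting data distribution. A model is a measurable map into the unit sphere of $\mathbb R^d$, and $f_t$ is the model after task $t$. The old data at task $t$ have distribution $\mathcal D_{1:t-1}=\sum_{j<t}k_{tj}\mathcal D_j$, with class distribution $\sum_{j<t}k_{tj}\mu_j$. Here $k_{tj}>0$ and $\sum_{j<t}k_{tj}=1$. The weights are *uniform* if $k_{tj}=1/(t-1)$.

**Contrastive loss.** To draw a tuple from $\mathcal D$, draw a class $c$ and then an anchor $x$ and a positive $y_0$ independently from $\mathcal D_c$. Independently, draw $m\ge1$ negatives $y_1,\dots,y_m$ i.i.d. from $\mathcal D$. Let $s_i(f)=f(x)^\top f(y_i)$ and $p(f)=\operatorname{softmax}(s_0(f),\dots,s_m(f))$. Then
$$L_{\rm con}(f;\mathcal D)=\mathbb E[-\log p_0(f)].$$
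We write $a_t=L_{\rm con}(f_t;\mathcal D_t)$.

**Distillation loss.** For a teacher $g$ and tuples drawn from $\mathcal D$, let
$$L_{\rm dis}(f;g,\mathcal D)=\mathbb E[-p(g)\cdot\log p(f)].$$
We split the distillation loss at task $t$ as
$$L_{\rm dis}(f_t;f_{t-1},\mathcal D_{1:t-1})=H_t+\epsilon_t,\qquad \epsilon_t=\mathbb E\,{\rm KL}\big(p(f_{t-1})\,\|\,p(f_t)\big).$$
The teacher's entropy $H_t=L_{\rm dis}(f_{t-1};f_{t-1},\mathcal D_{1:t-1})$ does not depend on $f_t$. We call $\epsilon_t$ the *excess distillation loss*.

The training losses are $L_1=a_1$ and $L_t=a_t+\lambda_t(H_t+\epsilon_t)$ for $t\ge2$, with distillation coefficients $\lambda_t>0$. The centered losses $\tilde L_1=L_1$ and $\tilde L_t=L_t-\lambda_tH_t$ have the same minimizers. The test loss and the *total forgetting* are
$$L_{\rm test}(f)=\sum_{t=1}^TL_{\rm con}(f;\mathcal D_t),\qquad G=L_{\rm test}(f_T)-\sum_{t=1}^Ta_t.$$
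All constants hidden in $\Theta(\cdot)$ are universal.

## 4 Theoretical Analysis

We first ask how one update can affect the old tasks. For $j<t$, put
$$h_{tj}=|L_{\rm con}(f_t;\mathcal D_j)-L_{\rm con}(f_{t-1};\mathcal D_j)|,\qquad r_{tj}=\lceil mk_{tj}\rceil.$$
Thus $r_{tj}$ is the expected number of negatives from task $j$, rounded up.

**Lemma 1.** *For every $t\ge2$ and any models $f_{t-1},f_t$,*
$$\sum_{j<t}\frac{k_{tj}^2h_{tj}^2}{r_{tj}}\le115\,\epsilon_t,\qquad\Big(\sum_{j<t}k_{tj}h_{tj}\Big)^2\le440\,d\,\epsilon_t.$$

The two inequalities combine into one coefficient. For $S\subseteq\{1,\dots,T-1\}$, form the list that contains $r_{tj}$ copies of $k_{tj}^{-2}$ for each $j\in S$ with $j<t$. Define
$$\Gamma_t(S)=\text{the sum of the $d$ largest entries of this list}.$$
If the list has fewer than $d$ entries, we sum all of them. We write $\Gamma_t$ when $S=\{1,\dots,T-1\}$.

**Theorem 1.** *For any tasks, weights and models, and every $S\subseteq\{1,\dots,T-1\}$, the following bounds hold.*

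*(1) Upper bound:*
$$L_{\rm test}(f_T)\le\sum_{t=1}^Ta_t+\eta(S).$$

*(2) Lower bound:*
$$L_{\rm test}(f_T)\ge\sum_{t=1}^Ta_t-\eta(S).$$

*Here $R_1=0.6$, $R_m=2$ for $m\ge2$, and*
$$\eta(S)=R_m\,(T-1-|S|)+24\sum_{t=2}^T\sqrt{\Gamma_t(S)\,\epsilon_t}.$$
*In particular,*
$$L_{\rm test}(f_T)\le\sum_{t=1}^T\tilde L_t+144\sum_{t=2}^T\frac{\Gamma_t}{\lambda_t}.\tag{1}$$

All proofs are in the appendix. Tasks in $S$ are controlled by distillation, and each remaining task costs a constant. With the full set $S$, the two bounds coincide when the excess distillation losses vanish.

For comparison, we state the bounds of Wen et al. Their Theorem 1 treats $m=1$, and their appendix treats general $m$. For $\lambda_t\equiv\lambda$, the bounds read $V_T\le L_{\rm test}(f_T)\le U_T$, where $U_1=V_1=a_1$ and
$$\begin{aligned}U_t&=\alpha U_{t-1}+L_t/\gamma_t+(1-1/\gamma_t)\min\nolimits_fL_{\rm con}(f;\mathcal D_t)+(t-1)\beta,\\ V_t&=\alpha V_{t-1}+L_t/\gamma_t'+(t-1)\beta'.\end{aligned}$$
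The constants are $\gamma_t=\min\{1/t,\lambda\min_jk_{tj}\}$, $\gamma_t'=\max\{1,\lambda\max_jk_{tj}\}$, and
$$\alpha=\frac{2e^2}{m+e^2},\qquad\beta=2-\alpha+\alpha\log\frac\alpha2,\qquad\beta'=-\alpha\log(1+me^2)-\frac{2me^2}{1+me^2}.$$

**Proposition 1.** *Let $Z=\sum_{t=2}^T(t-1)\alpha^{T-t}$. On every instance, $U_T-V_T>4Z$. If $m=1$, then also*
$$U_T\ge\sum_ta_t+0.61Z,\qquad V_T\le\sum_ta_t-2.6Z.$$

We have $Z\ge T-1$ and $\eta(\varnothing)=R_m(T-1)$. Hence Theorem 1 strictly improves both earlier bounds when $m=1$, and it gives a narrower interval for every $m$. It also shows that the larger weights on early tasks in the earlier bounds are not needed.

**Remark 1.** The proof of Wen et al. uses the identity $L_{\rm dis}(f;g,\mathcal D_{1:t-1})=\sum_jk_{tj}L_{\rm dis}(f;g,\mathcal D_j)$. It can fail, because a negative may come from a different task than the anchor. For example, take $m=1$, $f=g$, and two one-point tasks with orthogonal embeddings. The right side is $\log2$, and the left side is smaller. We do not use this identity.

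The identity does hold if the definition is changed so that negatives come from the anchor's task. Theorem 1 then holds with $\Gamma_t(S)=\min\{d,m\}\sum_{j\in S,j<t}1/k_{tj}$. To see this, apply Lemma 1 to each old task alone, and use Cauchy–Schwarz to obtain (8) below.

We next show that Theorem 1 is optimal. Fix $T,d,m$ and the weights. For budgets $\bar\epsilon=(\bar\epsilon_2,\dots,\bar\epsilon_T)\ge0$, let $G^*(\bar\epsilon)$ be the supremum of $G$ over all tasks and models with $\epsilon_t\le\bar\epsilon_t$ for every $t$. Put $M_t=\min\{d,t+m\}$ and
$$\Psi(\bar\epsilon)=\min_S\Big\{T-1-|S|+\sum_{t=2}^T\sqrt{\Gamma_t(S)\bar\epsilon_t}\Big\},\qquad\Phi(\bar\epsilon)=\sum_{j=1}^{T-1}\min\Big\{1,\sum_{t=j+1}^T\sqrt{M_t\bar\epsilon_t}\Big\}.$$

**Theorem 2.** *Let $d\ge3$.*

*(1) If $d\ge2mT$, then $\Psi(\bar\epsilon)/544\le G^*(\bar\epsilon)\le24\,\Psi(\bar\epsilon)$ for all weights.*

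*(2) For all weights, $G^*(\bar\epsilon)\ge\Phi(\bar\epsilon)/3100$. For uniform weights, $G^*(\bar\epsilon)\le48\,\Phi(\bar\epsilon)$.*

*(3) For all weights and every $t\ge2$, there is an instance in which $\epsilon_t$ is the only nonzero excess distillation loss and $G\ge\sqrt{\Gamma_t\epsilon_t}/236$.*

*All three statements also hold with $-G$ in place of $G$.*

Part (1) settles the setting of Wen et al., which places no restriction on the dimension. Part (2) shows that uniform weights are minimax optimal up to a universal factor. Part (3) shows that no single coefficient $\sqrt{\Gamma_t}$ can be reduced by more than a universal factor.

## 5 Further Discussion on the Distillation Coefficient

### 5.1 The critical size of the coefficient

By (1), the coefficient $\lambda_t$ should be measured against $\Gamma_t$. Two examples show how this quantity behaves.

**Example 1.** For uniform weights, the list has at most $t+m$ entries, so $\Gamma_t\le(t-1)^2M_t$. Further negatives stop affecting this bound once $t+m\ge d$.

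**Example 2.** Let $m=1$ and $d,t\ge3$. Give one old task weight $k\le1/(t-1)$, and let the others share the rest equally. Then $\Gamma_t=\Theta(k^{-2}+t^2\min\{d,t\})$. The underweighted task changes the order of $\Gamma_t$ only when $k$ falls below $1/(t\sqrt{\min\{d,t\}})$.

Example 1 suggests the scale
$$\lambda^*=T^2\min\{d,T+m\}.$$
This scale determines the best additive constant in (1).

**Corollary 1.** *Let $d\ge3$, let the weights be uniform, and let $\lambda_t\equiv\lambda$. Then*
$$\sup\Big\{L_{\rm test}(f_T)-\sum_{t=1}^T\tilde L_t\Big\}=\Theta\big(T\min\{1,\lambda^*/\lambda\}\big),$$
*where the supremum is over all tasks and models.*

### 5.2 Selection of coefficients for trained models

So far the models have been arbitrary. The next theorem shows that the worst case persists when they are obtained by minimizing the training losses.

**Theorem 3.** *Fix $\bar\lambda_2,\dots,\bar\lambda_T>0$, and let $\Phi_\lambda=\Phi(1/\bar\lambda_2,\dots,1/\bar\lambda_T)$.*

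*(1) Upper bound: Let the weights be uniform and $\lambda_t\ge\bar\lambda_t$. Suppose that at each task $t\ge2$ the training objective is no larger at $f_t$ than at $f_{t-1}$. Then $|G|\le68\,\Phi_\lambda$.*

*(2) Lower bound: Let $d\ge3$ and let the weights be arbitrary. There are tasks with disjoint classes, a finite model class $\mathcal F$, and models $f^*,f_1,\dots,f_T\in\mathcal F$ such that:*

- *$f^*$ minimizes the contrastive loss of every task over $\mathcal F$.*
- *For any coefficients $0<\lambda_t\le\bar\lambda_t$, each $f_t$ minimizes the training objective of task $t$ over $\mathcal F$. For $t\ge2$ it is the unique minimizer.*
- *$L_{\rm test}(f_T)-L_{\rm test}(f^*)=G\ge\Phi_\lambda/40000$.*

For $d\ge3$, uniform weights and $\lambda_t\equiv\lambda$, Theorem 3 and estimate (9) below give the worst case over tasks, model classes and sequences of minimizers:
$$\sup\frac GT=\Theta\big(\min\{1,\sqrt{\lambda^*/\lambda}\}\big).$$
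So worst-case average forgetting vanishes if and only if $\lambda/\lambda^*\to\infty$.

The horizon need not be known. The schedule $\lambda_t=\Lambda t^2M_t$ has $\Phi_\lambda\le\sum_t(t-1)/(t\sqrt\Lambda)$. It therefore gives $|G|/T\le68/\sqrt\Lambda$ for all $T$ at once.

The lower bound also covers adaptive rules. The CILA rule of Wen et al. takes the larger of $1$ and $\kappa$ times the ratio of past distillation losses to past contrastive losses. For the losses of Section 3, (2) and (7) below bound this ratio by $\log(1+me^2)/\log(1+m/e)\le e^3$. For fixed $\kappa$, the population version of that rule therefore has worst-case forgetting of order $T$. This does not conflict with its reported gains on benchmarks.

## 6 Conclusion

We have determined, up to universal factors, how the training losses of contrastive continual learning control the final test loss, and how large the distillation coefficient must be to rule out forgetting. Like the earlier theorem, our results concern population losses at temperature one. The constants are not optimized, and a large coefficient may raise the losses $a_t$ on new tasks. For non-uniform weights with $3\le d<2mT$, we proved that each coefficient is optimal, but not that all of them can be attained on one instance.

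# Appendix

## A Proof of Lemma 1

For $s\in[-1,1]^{m+1}$, let $p(s)=\operatorname{softmax}(s)$ and $\ell(s)=-\log p_0(s)$. Then
$$\frac1{1+me^2}\le p_i(s)\le\frac{e^2}m,\qquad\partial_i\ell(s)=p_i(s)-\mathbf 1\{i=0\}.\tag{2}$$
If $s$ and $s+\delta$ lie in this cube, Taylor's formula for log-sum-exp gives
$${\rm KL}(p(s)\|p(s+\delta))=\int_0^1(1-\xi)\operatorname{Var}_{i\sim p(s+\xi\delta)}(\delta_i)\,d\xi.$$
Since $\operatorname{Var}_{i\sim p}(\delta_i)=\min_a\sum_ip_i(\delta_i-a)^2$, we get
$$\frac{\min_a\sum_i(\delta_i-a)^2}{2(1+me^2)}\le{\rm KL}(p(s)\|p(s+\delta))\le\frac{e^2}{2m}\sum_i\delta_i^2.\tag{3}$$

Fix $t$ and drop it from $k_{tj},r_{tj},h_{tj}$. Write $f=f_t$, $g=f_{t-1}$ and $\nu=\mathcal D_{1:t-1}$. Define the centered kernel
$$A(x,y)=f(x)^\top(f(y)-\mathbb E_\nu f)-g(x)^\top(g(y)-\mathbb E_\nu g).$$
For a tuple, put $A_i=A(x,y_i)$. The vector $(A_i)_{i=0}^m$ differs from $s(f)-s(g)$ by a multiple of the all-ones vector.

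**Step 1: distillation controls the kernel.** For tuples from $\nu$, let $P^2=\mathbb EA_0^2$ and $N^2=\mathbb EA_1^2$. For $i\ge1$, the variable $A_i$ has mean zero given the anchor and the other samples. Thus $\mathbb EA_iA_l=0$ for $i\ne l$, and
$$\mathbb E\min_a\sum_i(A_i-a)^2=\mathbb E\Big[\sum_iA_i^2-\frac{(\sum_iA_i)^2}{m+1}\Big]=\frac m{m+1}(P^2+mN^2).$$
By (3),
$$N^2+P^2/m\le2(1+1/m)(e^2+1/m)\,\epsilon_t\le34\,\epsilon_t.\tag{4}$$

**Step 2: the kernel controls each old loss.** For tuples from $\mathcal D_j$, let $B_j=\mathbb E|A_0|$ and $N_j^2=\mathbb EA_1^2$. Put $\rho=\cosh1$.

Each $z_i=e^{s_i}$ satisfies $(z_i-e^{-1})(e-z_i)\ge0$, that is, $z_i^2\le2\rho z_i-1$. If $\bar z$ is the mean of $z_1,\dots,z_m$, then
$$\frac1m\sum_{i\ge1}z_i^2\le2\rho\bar z-1\le\rho^2\bar z^2.$$
This case of the Kantorovich inequality gives $\sum_{i\ge1}p_i(s)^2\le\rho^2/m$ throughout the cube.

Now integrate $\nabla\ell$ along the segment from $s(g)$ to $s(f)$. Its coordinates sum to zero, so we may replace $s(f)-s(g)$ by $(A_i)$. Cauchy–Schwarz gives
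$$|\ell(s(f))-\ell(s(g))|\le|A_0|+\rho\Big(\frac1m\sum_{i\ge1}A_i^2\Big)^{1/2}.$$
Taking expectations and using Jensen's inequality,
$$h_j\le B_j+\rho N_j.\tag{5}$$

**Step 3: the first inequality.** The law of $(x,y_0)$ under $\nu$ is the mixture, with weights $k_j$, of its laws under the old tasks. Hence $\sum_jk_jB_j^2\le P^2$. The law of $(x,y_1)$ is $\sum_{j,j'}k_jk_{j'}\mathcal D_j\otimes\mathcal D_{j'}$. Keeping the diagonal terms gives $\sum_jk_j^2N_j^2\le N^2$. Since $r_j\ge\max\{1,mk_j\}$, (5) and (4) yield
$$\sum_j\frac{k_j^2h_j^2}{r_j}\le(1+\rho^2)\sum_j\Big(\frac{k_jB_j^2}m+k_j^2N_j^2\Big)\le34(1+\rho^2)\epsilon_t\le115\,\epsilon_t.$$

**Step 4: the second inequality.** The kernel $A$ is a sum of $2d$ products of a function of $x$ and a function of $y$. Expand these functions in orthonormal bases of their spans in $L^2(\nu)$, and take the singular value decomposition of the coefficient matrix. For all $x,y$ outside one $\nu$-null set, we obtain
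$$A(x,y)=\sum_l\sigma_l\phi_l(x)\psi_l(y).$$
There are at most $2d$ terms, the systems $(\phi_l)$ and $(\psi_l)$ are orthonormal, $\sigma_l\ge0$, and $\sum_l\sigma_l^2=N^2$. The exceptional set is null for every old task, because $k_j>0$.

Let $X=\sum_l\sigma_l\phi_l^2$ and $Y=\sum_l\sigma_l\psi_l^2$. Then $A(x,y)^2\le X(x)Y(y)$. In a tuple from $\mathcal D_j$, each of $x,y_0,y_1$ has marginal $\mathcal D_j$. Using Cauchy–Schwarz for $B_j$ and independence for $N_j$, we find
$$\max\{B_j,N_j\}\le\sqrt{\mathbb E_{\mathcal D_j}X\;\mathbb E_{\mathcal D_j}Y}\le\tfrac12\mathbb E_{\mathcal D_j}(X+Y).$$
Averaging with weights $k_j$ gives
$$\sum_jk_j\max\{B_j,N_j\}\le\sum_l\sigma_l\le\sqrt{2d}\,N.\tag{6}$$
By (4), (5) and (6), $(\sum_jk_jh_j)^2\le68(1+\rho)^2d\,\epsilon_t\le440\,d\,\epsilon_t$. ∎

## B Proof of Theorem 1

**Step 1: the range of the contrastive loss.** Fix $f$ and $\mathcal D$. Let $\bar f_c$ and $\bar f$ be the class mean and the overall mean of $f$, and let $v=\mathbb E\|\bar f_c-\bar f\|^2\in[0,1]$. Given $(c,x)$, the logits $s_0,s_1$ are independent, with means $f(x)^\top\bar f_c$ and $f(x)^\top\bar f$. Using $ab\ge-(a-b)^2/4$, we get
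$$\mathbb E(s_0-s_1)=v,\qquad\mathbb E[s_0s_1]\ge-v/4.$$
The chord bound $e^z\le\cosh1+z\sinh1$ on $[-1,1]$ then gives
$$\mathbb Ee^{s_1-s_0}\le\cosh^21-v\cosh1\sinh1+\tfrac v4\sinh^21\le\cosh^21.$$
Apply Jensen's inequality to the convex function $\ell$ and to the concave logarithm. This gives
$$\log(1+m/e)\le L_{\rm con}(f;\mathcal D)\le\log(1+m\cosh^21).\tag{7}$$
The interval has length at most $\log(e\cosh^21)<2$.

For $m=1$, put $\zeta=s_0-s_1\in[-2,2]$. Then $\ell=\log2-\zeta/2+\log\cosh(\zeta/2)$. Convexity gives $\log\cosh(\zeta/2)\le\frac12|\zeta|\log\cosh1$. Also $|\zeta|\le1-s_0s_1$, since $|s_0|,|s_1|\le1$. Therefore
$$L_{\rm con}\le\log2-\tfrac v2+\tfrac12(1+\tfrac v4)\log\cosh1\le\log2+\tfrac12\log\cosh1.$$
Together with (7), this gives $0.313\le L_{\rm con}\le0.911$ for $m=1$. For every $m$, two contrastive losses thus differ by at most $R_m$.

**Step 2: one update.** We combine the inequalities of Lemma 1 by truncation, as is standard in interpolation between $\ell_1$ and $\ell_2$ (Holmstedt, 1970). Fix $t$. All sums in this step run over $j\in S$ with $j<t$.

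Let $\tau^2$ be the $d$-th largest entry of the list defining $\Gamma_t(S)$, with $\tau\ge0$. Set $\tau=0$ if the list has fewer than $d$ entries. Every entry above $\tau^2$ is counted in $\Gamma_t(S)$, and $\tau^2+(w-\tau)^2\le w^2$ for $w\ge\tau$. Hence
$$d\tau^2+\sum_jr_j(k_j^{-1}-\tau)_+^2\le\Gamma_t(S).$$
Lemma 1 and two applications of Cauchy–Schwarz give
$$\begin{aligned}\sum_jh_j&\le\tau\sum_jk_jh_j+\sum_j(k_j^{-1}-\tau)_+k_jh_j\\&\le\sqrt{440\epsilon_t}\sqrt{d\tau^2}+\sqrt{115\epsilon_t}\Big(\sum_jr_j(k_j^{-1}-\tau)_+^2\Big)^{1/2}\\&\le\sqrt{555\,\Gamma_t(S)\epsilon_t}\le24\sqrt{\Gamma_t(S)\epsilon_t}.\end{aligned}\tag{8}$$

**Step 3: all updates.** We have
$$G=\sum_{j<T}\big[L_{\rm con}(f_T;\mathcal D_j)-L_{\rm con}(f_j;\mathcal D_j)\big].$$
A term with $j\notin S$ has absolute value at most $R_m$. A term with $j\in S$ has absolute value at most $\sum_{t>j}h_{tj}$. Summing (8) over $t$ proves $|G|\le\eta(S)$.

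For (1), take the full set $S$ and use $24\sqrt{\Gamma_t\epsilon_t}\le\lambda_t\epsilon_t+144\Gamma_t/\lambda_t$. ∎

## C Proof of Proposition 1

We have $\gamma_t\le1\le\gamma_t'$ and $\lambda/\gamma_t'\le t-1\le\lambda/\gamma_t$. Also $a_t\ge\min_fL_{\rm con}(f;\mathcal D_t)$. Therefore
$$\begin{aligned}U_t&\ge\alpha U_{t-1}+a_t+(t-1)(H_t+\epsilon_t+\beta),\\V_t&\le\alpha V_{t-1}+a_t+(t-1)(H_t+\epsilon_t+\beta').\end{aligned}$$
Subtracting and iterating gives $U_T-V_T\ge(\beta-\beta')Z$. Since $1+me^2\ge m+e^2$,
$$\beta-\beta'=4+\alpha-\frac2{1+me^2}+\alpha\log\frac{1+me^2}{m+e^2}>4.$$

Now let $m=1$. Then $1.761<\alpha<1.762$, $\beta>0.014$ and $\beta'<-5.508$. By (2), $H_t$ is at least the entropy of a Bernoulli variable with parameter $1/(1+e^2)$, which exceeds $0.365$. Also $H_t+\epsilon_t\le\log(1+e^2)<2.127$.

Put $C_t=\sum_{j\le t}a_j$, so that $0.313t\le C_t\le0.911t$ by Appendix B. Then
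$$\begin{aligned}U_t-C_t&\ge\alpha(U_{t-1}-C_{t-1})+(t-1)(0.761\cdot0.313+0.365+0.014),\\V_t-C_t&\le\alpha(V_{t-1}-C_{t-1})+(t-1)(0.762\cdot0.911+2.127-5.508).\end{aligned}$$
The first numerical bracket exceeds $0.61$, and the second is below $-2.6$. Iterating from $U_1=V_1=C_1$ proves the claim. ∎

## D Proof of Theorem 2

**A family of instances.** Let $D=\lfloor(d-1)/2\rfloor$, so that $D\ge d/4$. Choose $D$ mutually orthogonal planes in $\mathbb R^d$, called *blocks*, and a unit vector $\omega$ orthogonal to all of them. Each block is declared either *split* or *merged*.

Every task $j$ has its own inputs and classes:

- There are three background inputs $o_{j1},o_{j2},o_{j3}$, each forming a class.
- For each block $b$ there are two inputs $z_{jb}^+,z_{jb}^-$. They form two classes if $b$ is split, and one class if $b$ is merged.

Choose $u_{jb}\ge0$ with $\sum_bu_{jb}\le1$, and with $u_{jb}\in\{0,1\}$ for split blocks. Task $j$ gives mass $u_{jb}/4$ to each of $z_{jb}^\pm$. It divides the remaining mass equally among its background inputs.

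For $\theta\in[0,1]^D$, the model $F_\theta$ sends $(o_{j1},o_{j2},o_{j3})$ to $(\omega,\omega,-\omega)$. It sends $z_{jb}^\pm$ to two unit vectors in block $b$ that do not depend on $j$. Their inner product is $\theta_b-1$ if $b$ is split, and $-\theta_b$ if $b$ is merged.

**Lemma 2.** *Let $\theta,\theta+\delta\in[0,1]^D$ with $\delta\ge0$. For every task $j$,*
$$L_{\rm con}(F_{\theta+\delta};\mathcal D_j)-L_{\rm con}(F_\theta;\mathcal D_j)\ge\frac1{68}\sum_bu_{jb}\delta_b.$$
*If $f_{t-1},f_t$ are these two models in either order, and $W_b=\sum_{j<t}k_{tj}u_{jb}$, then*
$$\epsilon_t\le\sum_b\delta_b^2W_b^2+\frac1m\sum_{b\ \rm merged}\delta_b^2W_b.$$

*Proof.* Call an index $i$ *opposite* if $x$ and $y_i$ belong to the same block and have different signs. Only the logits of opposite indices depend on $\theta$.

Write $u=u_{jb}$. In task $j$, the anchor belongs to block $b$ with probability $u/2$. Given this event, each negative is opposite with probability $u/4$. The positive is opposite with probability $0$ if $b$ is split, and $1/2$ if $b$ is merged.

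For a split block, $u^2=u$, so (2) gives
$$\partial_{\theta_b}L_{\rm con}\ge\frac u2\cdot\frac{mu}4\cdot\frac1{1+me^2}\ge\frac u{68}.$$
For a merged block, the opposite logits equal $-\theta_b\le0$, and all other logits are $0$ or $1$. Each opposite index therefore has $p_i\le1/(m+1)$. Hence
$$\partial_{\theta_b}L_{\rm con}\ge\frac u2\Big(\frac12-\frac{1/2+m/4}{m+1}\Big)\ge\frac u{16}.$$
Integration proves the first claim.

Under $\mathcal D_{1:t-1}$, the same probabilities hold with $W_b$ in place of $u$. By (3),
$$\epsilon_t\le\frac{e^2}{2m}\sum_b\delta_b^2\,\frac{W_b}2\Big(\frac{mW_b}4+\frac12\mathbf 1\{b\text{ merged}\}\Big).$$
The second claim follows from $e^2<8$. ∎

In each construction below, $f_t=F_{\theta^t}$, where $\theta^1=0$ and the coordinates of $\theta^t$ are nondecreasing in $t$. Unspecified values $u_{jb}$ are zero. We apply Lemma 2 to each term of
$$G=\sum_{t=2}^T\sum_{j<t}\big[L_{\rm con}(f_t;\mathcal D_j)-L_{\rm con}(f_{t-1};\mathcal D_j)\big].$$
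Replacing each $\theta^t$ by $\mathbf 1-\theta^t$ gives the same lower bounds for $-G$. The upper bounds come from Theorem 1 and hold for $|G|$.

**Part (1).** The upper bound is immediate from Theorem 1. Put $w_{tj}=r_{tj}/k_{tj}^2$. Every list has at most $mT\le d$ entries, so $\Gamma_t(S)=\sum_{j\in S,j<t}w_{tj}$.

Let $v$ maximize $\sum_t\sum_{j<t}v_{tj}$ over the compact convex set given by
$$v_{tj}\ge0,\qquad\sum_{t>j}v_{tj}\le1\ \text{ for all }j,\qquad\sum_{j<t}\frac{v_{tj}^2}{w_{tj}}\le\bar\epsilon_t\ \text{ for all }t.$$
Let $Q$ be the maximum, and let $S=\{j<T:\sum_{t>j}v_{tj}<1\}$. Then $T-1-|S|\le Q$.

For $j<t$, define $v_{tj}'=w_{tj}\sqrt{\bar\epsilon_t/\Gamma_t(S)}$ if $j\in S$, and $v_{tj}'=0$ otherwise. This point satisfies the quadratic constraints, and the constraints $\sum_{t>j}v_{tj}\le1$ have slack on $S$. So $(1-\xi)v+\xi v'$ is feasible for small $\xi>0$. Maximality gives
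$$\sum_t\sqrt{\Gamma_t(S)\bar\epsilon_t}=\sum_t\sum_{j<t}v_{tj}'\le Q.$$
Hence $\Psi(\bar\epsilon)\le2Q$.

We now assign private blocks to each task $j<T$.

- Suppose the times $t$ with $r_{tj}=1$ carry at least half of $\sum_{t>j}v_{tj}$. Give task $j$ one split block with $u_{jb}=1$, and call these times *active*.
- Otherwise, give it $m$ merged blocks with $u_{jb}=1/m$, and call the times with $r_{tj}\ge2$ *active*.

At most $m(T-1)\le D$ blocks are used. At each active time $t$ of task $j$, raise each of its coordinates by $v_{tj}/2$. All coordinates stay in $[0,1]$.

By Lemma 2, an active split task contributes at most $k_{tj}^2v_{tj}^2=v_{tj}^2/w_{tj}$ to $\epsilon_t$. An active merged task contributes at most $k_{tj}v_{tj}^2/(2m)$. This is also at most $v_{tj}^2/w_{tj}$, because $r_{tj}\ge2$ implies $r_{tj}\le2mk_{tj}$. Thus $\epsilon_t\le\bar\epsilon_t$, and
$$G\ge\frac1{68}\cdot\frac Q4\ge\frac{\Psi(\bar\epsilon)}{544}.$$

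**Part (2), upper bound.** Put $c_t=\sqrt{M_t\bar\epsilon_t}$. The indices $j\ge1$ with $\sum_{t>j}c_t\ge1$ form an initial segment $\{1,\dots,J\}$, possibly with $J=0$. So
$$\Phi(\bar\epsilon)=J+\sum_t(t-1-J)_+c_t.$$
Take $S=\{j:2J<j<T\}$. If $t-1\le2J$, then $\Gamma_t(S)=0$. Otherwise, Example 1 gives
$$\sqrt{\Gamma_t(S)\bar\epsilon_t}\le(t-1)c_t\le2(t-1-J)c_t.$$
Since $T-1-|S|\le2J$, Theorem 1 gives $|G|\le48\,\Phi(\bar\epsilon)$.

**Part (2), lower bound.** We use two constructions. In each, some coordinates rise by a common amount $\Delta_t$ at time $t$.

*Construction A.* All blocks are split, and $u_{jb}=1$ exactly when $b\equiv j\pmod D$. At time $t$, the old tasks use $q_t=\min\{D,t-1\}$ blocks. Each of these serves at least $\lfloor(t-1)/q_t\rfloor\ge(t-1)/(2q_t)$ old tasks. Their weights $W_b$ sum to one, so at least half of them have $W_b\le2/q_t$. Raise those coordinates. This affects at least $(t-1)/4$ old tasks, and the sum of $W_b^2$ over the raised blocks is at most $2/q_t$.

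*Construction B.* All blocks are merged, and $u_{jb}=1/D$ for all $j,b$. Raise every coordinate, and put $q_t=\min\{D,m\}$. Here $\sum_b(W_b^2+W_b/m)=1/D+1/m\le2/q_t$.

In both constructions, Lemma 2 gives
$$\epsilon_t\le2\Delta_t^2/q_t,\qquad G\ge\frac1{272}\sum_t(t-1)\Delta_t.$$
Let $\Sigma_j=\sum_{t>j}\sqrt{q_t\bar\epsilon_t/2}$, and choose $\Delta_t=e^{-\Sigma_t}-e^{-\Sigma_{t-1}}$. Then $0\le\Delta_t\le\sqrt{q_t\bar\epsilon_t/2}$, so the budgets are met. Also $\sum_{t>j}\Delta_t=1-e^{-\Sigma_j}<1$, so the coordinates stay in $[0,1]$. Thus
$$G\ge\frac1{272}\sum_{j<T}(1-e^{-\Sigma_j})\ge\frac1{544}\sum_{j<T}\min\{1,\Sigma_j\}.$$

Since $d\le4D$ and $t+m\le3\max\{t-1,m\}$, we have $M_t\le4\max\{q_t^A,q_t^B\}$. Therefore
$$\Phi(\bar\epsilon)\le2\sqrt2\sum_{j<T}\big(\min\{1,\Sigma_j^A\}+\min\{1,\Sigma_j^B\}\big).$$
One of the two constructions has $G\ge\Phi(\bar\epsilon)/(544\cdot4\sqrt2)\ge\Phi(\bar\epsilon)/3100$.

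**Part (3).** Select the $D$ largest entries of the list defining $\Gamma_t$, or all entries if there are fewer. Suppose task $j$ owns $d_j\le r_{tj}$ of them. Their sum is $\Gamma'=\sum_jd_j/k_{tj}^2\ge\Gamma_t/4$.

If $d_j>0$, give task $j$ exactly $d_j$ private blocks with $u_{jb}=1/d_j$. Make them split if $r_{tj}=1$, and merged otherwise. Then $W_b=k_{tj}/d_j$. For merged blocks, $d_j\le2mk_{tj}$ gives $1/m\le2W_b$.

At time $t$ only, raise each coordinate of task $j$ by $\xi d_j/k_{tj}^2$, where $\xi>0$ is small. Lemma 2 gives $\epsilon_t\le3\xi^2\Gamma'$ and $G\ge\xi\Gamma'/68$. Hence $\sqrt{\Gamma_t\epsilon_t}\le68\sqrt{12}\,G\le236\,G$. Finally, $G>0$ forces $\epsilon_t>0$ by Theorem 1. ∎

## E Proof of Corollary 1

We first show that, for constant budgets,
$$\frac T{12}\min\{1,\sqrt{\lambda^*\epsilon}\}\le\Phi(\epsilon,\dots,\epsilon)\le T\min\{1,\sqrt{\lambda^*\epsilon}\}.\tag{9}$$
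The upper bound follows from $M_t\le M_T$. For the lower bound, keep the indices $j\le T/2$, of which there are at least $T/3$. Each of their inner sums contains at least $T/2$ terms with $t>T/2$, and these terms have $M_t\ge M_T/2$.

By (1) and Example 1, the supremum in the corollary is at most $144T\lambda^*/\lambda$. By Theorem 1 with $S=\varnothing$, it is also at most $2T$.

For the reverse bound, put $c=1/37200$, $\xi=\frac c2\min\{1,\lambda^*/\lambda\}$ and $\epsilon=\xi^2/\lambda^*$. The proof of Theorem 2(2) and (9) give an instance with all $\epsilon_t\le\epsilon$ and $G\ge cT\xi$. On this instance,
$$L_{\rm test}(f_T)-\sum_t\tilde L_t=G-\lambda\sum_t\epsilon_t\ge T\xi\Big(c-\frac{\lambda\xi}{\lambda^*}\Big)\ge\frac{c^2}4\,T\min\{1,\lambda^*/\lambda\}.\qquad∎$$

## F Proof of Theorem 3

**Upper bound.** The hypothesis and (7) give $\lambda_t\epsilon_t\le L_{\rm con}(f_{t-1};\mathcal D_t)-a_t\le2$. So $\epsilon_t\le2/\bar\lambda_t$. The upper bound in Theorem 2(2), whose proof does not use $d\ge3$, yields $|G|\le48\sqrt2\,\Phi_\lambda\le68\,\Phi_\lambda$.

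**Lower bound.** Let $\bar\epsilon_t=\min\{1,1/\bar\lambda_t\}/160$. Take the tasks and the parameters $\theta^1,\dots,\theta^T$ from the better of Constructions A and B. In both, each background input has mass $1/6$ in its task, and every $\Delta_t$ is positive. Truncating the arguments of $\Phi$ at one does not change its value, so
$$G\ge\frac{\Phi_\lambda}{3100\sqrt{160}}\ge\frac{\Phi_\lambda}{40000}.$$

The tasks have disjoint inputs, so a model can be specified task by task. Define $\mathcal F=\{g_1,\dots,g_T,f^*\}$ as follows.

- On tasks $j\le l$, the model $g_l$ equals $F_{\theta^l}$.
- On tasks $j>l$, the model $g_l$ equals $F_{\theta^j}$, except that it sends the background inputs to $(\omega,\omega,\omega)$.
- On every task $j$, the model $f^*$ equals $F_{\theta^j}$, except that it sends the background inputs to $(\omega,-\omega,\omega)$.

Set $f_t=g_t$. This sequence has the same $a_t$, $\epsilon_t$ and $G$ as the sequence $F_{\theta^t}$.

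We first compare contrastive losses on task $t$. By symmetry of the background inputs, $L_{\rm con}(f^*;\mathcal D_t)=a_t$. For $l>t$, Lemma 2 gives $L_{\rm con}(g_l;\mathcal D_t)\ge a_t$. For $l<t$, passing from $g_t$ to $g_l$ changes each negative logit from $-1$ to $1$ with probability $4/36$, and changes nothing else. By (2),
$$L_{\rm con}(g_l;\mathcal D_t)\ge a_t+\frac{2m}{9(1+me^2)}\ge a_t+\frac1{38}\qquad(l<t).$$
So $f^*$ is optimal for every task, $L_{\rm test}(f^*)=\sum_ta_t$, and $g_1$ minimizes the first training objective.

Now fix $t\ge2$, and let $K(f)=\mathbb E\,{\rm KL}(p(g_{t-1})\|p(f))$ for tuples from $\mathcal D_{1:t-1}$. Up to a constant, the training objective is $L_{\rm con}(f;\mathcal D_t)+\lambda_tK(f)$. Both $K(g_t)$ and $\lambda_tK(g_t)$ are at most $1/160$. We show that every other model is strictly worse than $g_t$.

*The models $g_l$ with $l<t$.* Their objective is at least $a_t+1/38$, while that of $g_t$ is at most $a_t+1/160$.

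*The model $f^*$.* Its contrastive loss is $a_t$, so it suffices to show $K(f^*)>1/160$. Form the kernel $A$ of Appendix A for the pair $(f^*,g_{t-1})$. With probability $1/6$, the anchor is some $o_{j1}$. For such an anchor, the change in similarity is $-2$ on the inputs $o_{j'2}$, is $2$ on the inputs $o_{j'3}$, and is zero elsewhere. It has mean zero and second moment $4/3$. Thus $N^2\ge2/9$, and (4) gives $K(f^*)\ge1/153$.

*The models $g_l$ with $l>t$.* Consider a tuple of old inputs. If its anchor is a background input, its logits agree under $g_{t-1}$, $g_t$ and $g_l$. If its anchor lies in block $b$, its logits move from those of $g_{t-1}$ along a fixed ray, by the amount $\theta_b^l-\theta_b^{t-1}\ge\theta_b^t-\theta_b^{t-1}$. The KL divergence is convex along this ray and has its minimum at the start. It is therefore nondecreasing, and it is strictly increasing when some but not all indices are opposite. Hence $K(g_l)\ge K(g_t)$.

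For strictness, note that at time $t+1$ a block used by some task $j\le t$ moves by $\Delta_{t+1}>0$. If $j=t$, then $L_{\rm con}(g_l;\mathcal D_t)>a_t$ by Lemma 2. If $j<t$, then with positive probability the anchor lies in that block and some but not all indices are opposite, so $K(g_l)>K(g_t)$.

Thus $g_t$ is the unique minimizer for every $0<\lambda_t\le\bar\lambda_t$. ∎
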